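# Reformulating Grammar Constraints: A Trade-off Between Automaton Size and Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A GRAMMAR constraint on $n$ variables can often be propagated faster once it is rewritten with REGULAR constraints. We determine the worst-case cost of doing so. We allow any number of nondeterministic automata, which may read variables in any order, read them repeatedly and share auxiliary variables. We require only that the standard REGULAR filtering, run to a fixpoint, detects disentailment on all domains. For every fixed grammar, size $O(n^3)$ suffices with $O(n^2)$ auxiliary Booleans. We give a fixed grammar for which neither exponent can be lowered. Every reformulation of it has size at least $n^{3-o(1)}$. If the auxiliary variables may have only $n^{2-\varepsilon}$ values in total, for a fixed $0<\varepsilon<1$, then for large $n$ the least size is $n^{\Theta(\varepsilon\log n)}$, with constants independent of $\varepsilon$. The lower bounds are unconditional and also apply to unit propagation on CNF decompositions.

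## 1 Introduction

Formal languages give modellers a convenient way to state rules about sequences of decisions. The REGULAR constraint [15] takes an automaton and is cheap to propagate. The GRAMMAR constraint [16, 20] takes a context-free grammar, and its propagator spends cubic time on a quadratic CYK table. Katsirelos, Narodytska and Walsh [10] showed that replacing the grammar by an automaton can speed up rostering models considerably. They also used palindromes to show that the automaton can be exponentially large.

That example leaves the limits of reformulation open. Palindromes become easy when the variables are reordered. A modeller can also post several automata and let them communicate through auxiliary variables. Can these freedoms always dispense with most of the CYK table, or with the cubic cost?

We show that they cannot, as long as the standard filtering of the automata must detect disentailment. We prove two results about one fixed grammar.

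First, we determine the trade-off between auxiliary variables and size. Fix $0<\varepsilon<1$. If the auxiliary domains have at most $n^{2-\varepsilon}$ values in total, the automata need $n^{\Omega(\varepsilon\log n)}$ transitions for large $n$. Conversely, $n^{O(\varepsilon\log n)}$ transitions suffice for every fixed grammar. A polynomial reformulation of our grammar therefore needs almost as many auxiliary values as the CYK table has entries.

Second, we show that $n^{3-o(1)}$ transitions are needed however many auxiliary variables are used. In particular, the cubic CNF decomposition of Quimper and Walsh [17] has optimal worst-case length up to a factor $n^{o(1)}$.

## 2 Background

The constraint GRAMMAR$([X_1,\dots,X_n],G)$ holds iff $G$ generates $X_1\cdots X_n$. A *literal* is a pair consisting of a variable and a value. Logarithms are binary.

A REGULAR constraint consists of a nonempty sequence of variables, possibly with repetitions, and an unfolded nondeterministic automaton. The initial state is in layer 0 and the accepting states are in the last layer. A transition $(p,u,q)$ at position $j$ goes from a state $p$ in layer $j-1$ to a state $q$ in layer $j$. Its label $u$ is a literal of the $j$th variable. An assignment satisfies the constraint iff some accepting path has only true labels. We assume that there are no isolated states.

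We use Pesant's filtering [15]. A literal is *alive* if its value is still in the domain, and a path is alive if all its labels are. A *check* examines one literal $u$ at one position where its variable is read. It deletes $u$ unless some alive accepting path has the label $u$ at that position. *Propagation* performs checks until nothing changes, and *fails* if a domain becomes empty. The result does not depend on the order of the checks. On a constraint without repeated variables, this filtering enforces domain consistency.

**Definition 1.** A *reformulation* of GRAMMAR$([X_1,\dots,X_n],G)$ is a set of REGULAR constraints on the $X_i$ and on auxiliary variables such that:

1. every solution of the GRAMMAR constraint extends to a solution of all the REGULAR constraints;
2. for all nonempty domains $D_1,\dots,D_n$ that contain no solution of the GRAMMAR constraint, propagation from these domains and the full auxiliary domains fails.

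Its *size* is the total number of transitions. Its number of *auxiliary values* is the sum of the sizes of the auxiliary domains.

States of the automata do not count as auxiliary values. A reformulation may depend on $G$ and $n$ in any way, and we do not charge for constructing it. Applying condition 2 to singleton domains shows that it has no spurious solutions. It *enforces domain consistency* if, whenever propagation does not fail, every surviving value of every $X_i$ belongs to a solution within the surviving domains.

**Example 1.** An automaton that reads binary palindromes from left to right has exponential size [10]. On the sequence $X_1,X_n,X_2,X_{n-1},\dots$ it only has to remember one letter. This gives a reformulation of size $O(n)$ without auxiliary variables.

**Example 2.** A clause is a REGULAR constraint with two states per layer, and filtering it is unit propagation. Tables of allowed tuples and layered decision diagrams are also REGULAR constraints of linear size. Definition 1 thus covers decompositions into all of these.

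## 3 Reformulation into automata

We begin with the upper bound. The construction keeps auxiliary variables for the short entries of the CYK table, as in [17]. It handles the long entries by unfolding a stack, as in [10], but always expands the shorter child first. Halving arguments of this kind go back to Lewis, Stearns and Hartmanis [13].

**Theorem 1.** *Let $G$ be a fixed grammar in Chomsky normal form and let $1\le \ell\le n$. The GRAMMAR constraint has a reformulation that enforces domain consistency, has at most $2|G|n\ell$ auxiliary values, and has size $(|G|n)^{O(1+\log(n/\ell))}$. For $\ell=n$ the size can be made $O(n^3)$.*

*Proof.* We first describe a gadget. Take a literal $g$ and a directed graph with a source, a sink and $r$ edges, some of them labelled by literals. We express "$g$ implies that some source–sink path has only true labels" as a REGULAR constraint whose states are the vertices.

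The first position reads the variable of $g$. It moves to the source on $g$ and to the sink on any other value. We then list all the edges $r$ times. Each listed edge gets a position that reads the variable of its label, or $X_1$ if it has none. At this position every state may stay where it is on any value. The tail of the edge may also move to its head on the label, or on any value if there is no label. The sink accepts. The size is $O(r^3)$, and $g$ survives propagation only if some source–sink path is alive.

An *item* $(A,i,j)$ consists of a nonterminal, a start and a length. It is *short* if $j\le\ell$ and *long* otherwise. We introduce a Boolean $Z_I$ for each short item $I$. A *top tree* is a partial derivation tree from the start item whose internal nodes are long and whose leaves are short. We post three kinds of implication.

1. If $Z_I=1$, then $I$ has an expansion into items $J,J'$ with $Z_J=Z_{J'}=1$. For $I=(A,i,1)$ we instead require $X_i=a$ for some production $A\to a$.
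2. If $Z_I=1$, then either some short item $J$ expands into $I$ and a sibling $J'$ with $Z_J=Z_{J'}=1$, or $I$ is a leaf of a top tree whose leaves all have $Z=1$.
3. If $X_i=a$, then $Z_{(A,i,1)}=1$ for some production $A\to a$.

Only the top tree needs a large graph. Its vertices are stacks of items, together with a bit recording whether $I$ has been popped. A short item $J$ is popped along an edge labelled $Z_J=1$. A long item is replaced by two children, with the shorter on top. The $r$th item from the bottom then has length at most $n/2^{r-1}$, so the height is at most $\log(n/\ell)+2$. This gives the size bound.

For $\ell=n$ the only top tree is the start item. Each conclusion is then a disjunction of literals or of conjunctions of two literals, and an automaton of constant width can read it. The total size is $O(n^3)$.

Given a derivation tree, setting $Z_I=1$ on exactly its short items satisfies all the implications. Conversely, suppose that $X_i=a$ survives propagation. By 3 and repeated use of 2, we can climb from this literal to a top tree. All siblings on the way, and all leaves of the top tree, have $Z=1$ alive. By 1, these siblings and the remaining leaves expand into complete derivations over alive values. They cover disjoint intervals, so together they give a solution with $X_i=a$. This proves domain consistency, and with it condition 2 of Definition 1. ∎

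Fix $0<\varepsilon<1$ and take $\ell=\lfloor n^{1-\varepsilon}/(2|G|)\rfloor$. For large $n$ this gives at most $n^{2-\varepsilon}$ auxiliary values and size at most $n^{C\varepsilon\log n}$, where $C$ is an absolute constant.

## 4 A hard GRAMMAR constraint

Our lower bounds use the following grammar $G_0$ on six letters:

$$S\to SS \mid (S) \mid [S] \mid (\,) \mid [\,] \mid \# \mid \#B\#,\qquad B\to\bullet\mid\bullet B .$$

In each word of $G_0$ the brackets are balanced and no blank $\bullet$ is next to a bracket. Conversely, $G_0$ generates every nonempty balanced bracket string with pieces $\#$ and $\#\bullet\cdots\bullet\#$ inserted anywhere.

We construct hard domains in three steps. We define a graph (Section 4.1), put an unsatisfiable system of parity equations on it (Section 4.2), and write this system into the domains (Section 4.3). Throughout, $k\ge2$ is fixed, $h$ is sufficiently large in terms of $k$, and $N=2^h$.

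### 4.1 Construction of the graph

Take the complete binary tree with $h$ levels, which has $N-1$ nodes. Give each node a word: $k$ opening brackets, then the words of its children, if any, then $k$ closing brackets. The word of the root has length $m=2k(N-1)$.

The multigraph $H=(V,E)$ has the positions $1,\dots,m$ of this word as vertices. Its *ring edges* are $\{i,i+1\}$ and $\{i,i+k\}$ for all $i$, taken modulo $m$. Its *rungs* join matching brackets. Thus $H$ is connected and every vertex has degree 5.

For a tree node $\nu$ and $1\le j\le k$, let $\mathrm{op}(\nu,j)$ be the $j$th opening bracket of $\nu$, and let $\mathrm{cl}(\nu,j)$ be the bracket that matches it. For $A\subseteq V$, the *boundary* $\partial A$ is the set of edges with exactly one end in $A$. The *weight* $\lambda(A)$ is the number of nodes $\nu$ with $\mathrm{op}(\nu,1)\in A$. In particular $\lambda(V)=N-1$.

**Example 3.** For $k=h=2$ the word is `(( (()) (()) ))`. The rungs are $\{1,12\}$, $\{2,11\}$, $\{3,6\}$, $\{4,5\}$, $\{7,10\}$ and $\{8,9\}$. The weight counts the vertices 1, 3 and 7.

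The first part of the next lemma will limit what an auxiliary value can record. The second will limit what a state can record. Its proof adapts the isoperimetry of binary trees used by Hrubeš and Yehudayoff [7].

**Lemma 1.** *Let $A\subseteq V$.*

*(i) If $|\partial A|<2k$, then $\lambda(A)\le k^2$ or $\lambda(A)\ge N-1-k^2$.*

*(ii) If $|\lambda(A)-N/3|\le k^2$, then $|\partial A|\ge kh/16$.*

*Proof.* (i) The edges $\{i,i+k\}$ form $k$ disjoint cycles, one for each residue class modulo $k$. A cycle split by $A$ has at least two edges in $\partial A$, so some class is not split. After complementing $A$ if necessary, this class lies outside $A$. Every maximal cyclic run of consecutive vertices in $A$ then has length less than $k$. Each run contributes two boundary edges, so there are fewer than $k$ runs. Hence $|A|\le k^2$.

(ii) Suppose that $|\partial A|<kh/16$. Let $T_j=\{\nu:\mathrm{op}(\nu,j)\in A\}$. If $\nu$ belongs to just one of $T_1$ and $T_j$, there is a boundary edge among its opening brackets. Hence $|T_j|$ differs from $\lambda(A)$ by at most $|\partial A|$.

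If $\nu$ has children $\nu_0$ and $\nu_1$, then $H$ contains the two paths

$$\mathrm{op}(\nu,j),\ \mathrm{op}(\nu_0,j)\qquad\text{and}\qquad \mathrm{op}(\nu,j),\ \mathrm{cl}(\nu,j),\ \mathrm{cl}(\nu_1,j),\ \mathrm{op}(\nu_1,j).$$

Each edge of $H$ lies on at most two of these paths, over all $\nu$ and $j$. A tree edge with exactly one end in $T_j$ gives a path that meets $\partial A$. So for some $j$, the number $b$ of such tree edges is at most $2|\partial A|/k<h/8$.

We can obtain $T_j$ from the whole tree or from the empty set by adding or subtracting the subtree below each of these $b$ edges. Subtrees have sizes of the form $2^a-1$. Thus $|T_j|$ is within $b+1$ of a number

$$\sigma=\eta N\pm2^{a_1}\pm\dots\pm2^{a_b},\qquad \eta\in\{0,1\}.$$

Write $\|\cdot\|$ for the distance to the nearest integer. Then

$$\sum_{i=1}^h\|\sigma/2^i\|\le\sum_{r=1}^b\ \sum_{i>a_r}2^{a_r-i}\le b .$$

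On the other hand, $|\sigma-N/3|\le k^2+|\partial A|+b+1\le\sqrt N/12$ for large $h$. For $h/2<i\le h$ we have $\|N/(3\cdot2^i)\|=1/3$, and hence $\|\sigma/2^i\|\ge1/4$. The sum is therefore at least $h/8$, a contradiction. ∎

### 4.2 Transformation into parity equations

Following Tseitin [21], give each edge $e$ a bit $z_e$, and give each vertex $v$ the equation

$$\sum_{e\ni v}z_e=c_v\pmod 2,$$

where $c_1=1$ and all other $c_v$ are 0. The equations sum to $0=1$, so they have no common solution.

For $A\subseteq V$ and $F\subseteq E$, let $P(A,F)\subseteq\{0,1\}^F$ be the projection onto $F$ of the solutions of the equations of $A$. Let $A_F$ be the union of those components of $H-F$ that lie inside $A$. Then $A_F\subseteq A$ and $\partial A_F\subseteq F$.

**Lemma 2.** *The set $P(A,F)$ is defined by the equations $\sum_{e\in\partial C}z_e=\sum_{v\in C}c_v \pmod 2$, one for each component $C\subseteq A$ of $H-F$. In particular, $P(A,F)=P(A_F,F)$. If $A\ne V$, then $P(A,F)$ is nonempty.*

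*Proof.* Fix the bits on $F$. The other bits can be chosen separately in each component $C$. Working upwards from the leaves of a spanning tree of $C$, we can satisfy every equation except that of its root. If $C\not\subseteq A$, choose the root outside $A$. If $C\subseteq A$, the last equation holds exactly when the sum of all the equations of $C$ holds, and this sum is the stated equation. Nonemptiness follows from the case $F=\emptyset$, since $H$ is connected. ∎

### 4.3 Transformation into domains

We give each edge $N$ candidate bits. A *cell* is an element of $E\times[N]$, and $\Omega$ is the set of assignments of bits to all cells. A vector $x\in[N]^E$ selects one cell for each edge. For $y\in\Omega$, write $y_x$ for the selected bits, so that $(y_x)_e=y(e,x_e)$.

**Lemma 3.** *Let $n\ge N^{k+6}$. There are nonempty domains $D_1(y),\dots,D_n(y)$ for each $y\in\Omega$, and a word $w(x)$ of $G_0$ of length $n$ for each $x\in[N]^E$, with two properties.*

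*(i) For every $y$, the domains $D(y)$ contain no word of $G_0$.*

*(ii) Fix $x$ and a position $p$. Either $w(x)_p\in D_p(y)$ for all $y$, or there is a vertex $v$ such that $w(x)_p\in D_p(y)$ whenever $y_x$ satisfies the equation of $v$.*

*Proof.* Let $W_i$ list the $k+1$ ring edges that pass over the gap between vertices $i-1$ and $i$, and put $W_{m+1}=W_1$. Consider the following program, which acts on a stack of edges. Lists are popped in reverse order.

- Step 0 pushes $W_1$ twice.
- Step $i$, for $1\le i\le m$, pops $W_i$. It then pushes the rung at $i$ if $i$ is an opening bracket, and pops this rung otherwise. Finally it pushes $W_{i+1}$.
- Step $m+1$ pops $W_1$ twice.

The rungs are well nested, so every pop finds the named edge on top and the stack ends empty. The set $E_i$ of edges named in step $i$ has at most $k+4$ elements. For $1\le i\le m$ it includes all five edges at vertex $i$.

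The steps that name a given edge are linked together by matching pushes and pops of that edge. For a rung there is just one such pair. A ring edge is handed from each of its steps to the next. If it wraps around the ring, the bottom copy of $W_1$ also links step 0 to step $m+1$.

Encode the push of a number by $2h$ opening brackets that spell it in binary, and its pop by the matching closing brackets. For each step $i$ and each $\alpha\in[N]^{E_i}$, form a *block*. The block pops the number $i$, performs step $i$ with each edge $e$ replaced by the number $\alpha_e$, and pushes $i+1$.

Now write down a push of 0, then all blocks in order of their steps, each between its own two $\#$ signs, and then a pop of $m+2$. The length is $O(k^2hN^{k+5})$, which is at most $N^{k+6}$ for large $h$. Pad to length $n$ with $\#$.

Outside the blocks, each domain contains only the letter written there. Inside the block $(i,\alpha)$, each domain contains $\bullet$. It also contains the written bracket, unless $1\le i\le m$ and the bits $y(e,\alpha_e)$ violate the equation of vertex $i$.

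Consider a word of $G_0$ in these domains. No blank is next to a bracket, so each block is either wholly blank or wholly kept. The step numbers force exactly one block to be kept for each step. The matching pushes and pops force the kept blocks to agree on every edge, so they define some $x\in[N]^E$. But then $y_x$ satisfies all the equations, which is impossible. This proves (i).

Let $w(x)$ keep the blocks $(i,x|_{E_i})$ and blank all the others. This is a word of $G_0$, and it satisfies (ii). ∎

## 5 Lower bounds on reformulations

**Theorem 2.** *For every $0<\varepsilon<1$ there is an $n_0$ such that, for $n\ge n_0$, every reformulation of GRAMMAR$([X_1,\dots,X_n],G_0)$ has the following properties.*

*(a) If it has at most $n^{2-\varepsilon}$ auxiliary values, then its size is at least $n^{(\varepsilon\log n)/1400}$.*

*(b) Its size is at least $n^{3-\varepsilon}$.*

The proof occupies Sections 5.1–5.4. We follow propagation on all the domains $D(y)$ at once. For a suitable $x$, we show that each literal of a solution extending $w(x)$ is kept alive by a set of equations of small weight. Such a set is consistent, and this will contradict the failure of propagation.

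Let $k=\lceil19/\varepsilon\rceil$, so that $20\le k\le20/\varepsilon$. Let $N=2^h$ be the largest power of two with $N^{k+6}\le n$. From now on, constants in $O(\cdot)$ may depend on $k$. Since $n<(2N)^{k+6}$,

$$n^{2-\varepsilon}=O(N^{2k-1}),\qquad n^{3-\varepsilon}=O(N^{3k-1}).\tag{1}$$

Moreover $h>(\log n)/(k+6)-1$ and $(k+6)^2\le1.69k^2$. For large $n$ this gives

$$N^{kh/40}=2^{kh^2/40}\ge n^{(\varepsilon\log n)/1400}.$$

It therefore suffices to rule out a reformulation of size $s$ in each of two cases.

- **Case A.** There are at most $n^{2-\varepsilon}$ auxiliary values, and $s\le N^{kh/40}$.
- **Case B.** We have $s\le n^{3-\varepsilon}$.

We may discard auxiliary variables that occur in no constraint and auxiliary values that label no transition. The total number $L$ of literals is then at most $6n+s$. In both cases $s$ and $L$ are at most $2^{O(h^2)}$. In Case A we also have $L\le7n^{2-\varepsilon}$.

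### 5.1 Tracing propagation

List all the checks and repeat the list $L$ times. This schedule is independent of the domains, has length $T\le sL^2$, and always reaches the fixpoint. *Time $t$* is the moment after $t$ checks.

We track the following *objects*:

- each literal;
- for each state $q$, an object $q^+$, which is alive if an alive path leads from the initial state to $q$;
- for each state $q$, an object $q^-$, which is alive if an alive path leads from $q$ to an accepting state;
- a dummy object $\bot$, which is never alive.

There are at most $4s$ state objects. A dead object never becomes alive again. Each transition $(p,u,q)$ gives three rules.

- **R1.** If $p^+$ and $u$ are alive at time $t$, so is $q^+$.
- **R2.** If $u$ and $q^-$ are alive at time $t$, so is $p^-$.
- **R3.** Suppose that check $t+1$ examines $u$ at the position of this transition. If $p^+$, $u$ and $q^-$ are alive at time $t$, then $u$ is alive at time $t+1$.

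Give $\Omega$ the uniform probability measure. Let $\mathrm{Dead}(o,t)$ be the set of $y$ for which the object $o$ is dead at time $t$ when propagation starts from $D(y)$. A *pattern* $\rho$ assigns bits to at most $kh$ cells, and $[\rho]\subseteq\Omega$ is the set of its extensions.

The next lemma removes exceptional inputs, in the manner of Garg, Göös, Kamath and Sokolov [4].

**Lemma 4.** *There are a nonempty set $Y\subseteq\Omega$ and a variable $X^*$, original or auxiliary, such that:*

*(i) for every $y\in Y$, the domain of $X^*$ is empty at time $T$;*

*(ii) every set $Y\cap\mathrm{Dead}(o,t)\cap[\rho]$ is empty or has measure at least $e^{-h^3}$.*

*Proof.* Propagation fails for every $y$, by Lemma 3(i). So some variable $X^*$ is emptied on a set $Y$ of measure at least $1/L$. While one of the sets in (ii) is nonempty and too small, remove it from $Y$. Each triple $(o,t,\rho)$ is used at most once. There are at most $(2|E|N+1)^{kh}$ patterns, and hence $2^{O(h^2)}$ triples. The total measure removed is less than $1/L$ for large $h$. ∎

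### 5.2 Counting the reasons for staying alive

A *record* is a triple $(A,F,\alpha)$ with $A\subsetneq V$, $F\subseteq E$, $|F|\le kh$ and $\alpha\in[N]^F$. Its *support* is the set of cells $\{(e,\alpha_e):e\in F\}$. An input $y$ *satisfies* the record if

$$(y(e,\alpha_e))_{e\in F}\in P(A,F).$$

The record *protects* $o$ at time $t$ if no input in $Y\cap\mathrm{Dead}(o,t)$ satisfies it. It then also protects $o$ at all earlier times.

A record is *critical for $o$* if there is a time at which it protects $o$ but no restriction $(A,F',\alpha|_{F'})$ with $F'\subsetneq F$ does. We then call its support critical for $o$ as well.

We show that an object has few critical supports over the entire run. It is essential that the bound has no factor $T$. The proof uses Rossman's robust sunflower argument [19].

We need Janson's inequality [8, Section 2.2] in the following form. Choose each element of a finite set independently with probability $1/2$, and let $Q_1,\dots,Q_f$ be nonempty subsets. Put $\mu=\sum_i2^{-|Q_i|}$. Put $\Delta=\sum2^{-|Q_i\cup Q_{i'}|}$, summed over the ordered pairs with $Q_i\cap Q_{i'}\ne\emptyset$, including $i=i'$. Then the probability that no $Q_i$ is wholly chosen is at most $\exp(-\mu^2/(2\Delta))$.

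**Lemma 5.** *Let $K=h^9$. Each object has at most $K^j$ critical supports of size $j$.*

*Proof.* We may assume that $1\le j\le kh$. Suppose that $o$ has more such supports. For each of them, choose a critical record and a time that witnesses this.

Fix an order on $E$. This orders the cells of each support and turns $P(A,F)$ into a subset of $\{0,1\}^j$, which we call the *shape* of the record. The graph $H-F$ has at most $j+1$ components. Number those inside $A$ from 1, and give the others the number 0. By Lemma 2, the shape is determined by the numbers at the two ends of each edge of $F$ and by at most $j+1$ right-hand sides. So there are at most $(j+2)^{2j}2^{j+1}$ shapes.

Put $R=h^5$. For large $h$, more than $(jR)^j$ of our records share one shape $\Phi$. Colour all cells independently and uniformly with the colours $1,\dots,j$. With probability $j^{-j}$, a given support has its $i$th cell coloured $i$ for every $i$. Fix a colouring for which more than $R^j$ of these supports have this property, and keep only those.

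Choose a maximal set $B$ of cells that is contained in more than $R^{j-|B|}$ of the supports. The empty set qualifies and no set of size $j$ does, so $r=j-|B|\ge1$. Let $B\cup Q_1,\dots,B\cup Q_f$ be the supports containing $B$, where each $Q_i$ is disjoint from $B$. By maximality, any set of $a\ge1$ cells lies in at most $fR^{-a}$ of the $Q_i$. Hence $\mu=f2^{-r}$ and

$$\Delta\le\mu^2\sum_{a=1}^r\binom ra\Big(\frac2R\Big)^a\le\frac{4kh}{R}\,\mu^2 .$$

Among these $f$ records, take one whose witnessing time $t$ is earliest. All $f$ records protect $o$ at time $t$, but the restriction of this one to $B$ does not. So there is a vector $\beta\in\Phi$ such that

$$Y'=Y\cap\mathrm{Dead}(o,t)\cap[\rho]\ne\emptyset,$$

where $\rho$ gives each cell of $B$ the entry of $\beta$ indexed by its colour. By Lemma 4, $Y'$ has measure at least $e^{-h^3}$.

Say that $y$ *chooses* a cell of colour $i$ if it gives that cell the bit $\beta_i$. A uniform $y\in\Omega$ chooses cells independently with probability $1/2$. If some $y\in Y'$ chose all of some $Q_i$, it would satisfy a record that protects $o$ at time $t$, which is impossible. By Janson's inequality, the measure of $Y'$ is thus at most $\exp(-R/(8kh))=\exp(-h^4/(8k))$. This is a contradiction for $h>8k$. ∎

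### 5.3 Choosing a solution

A set of cells is *visible* to $x\in[N]^E$ if all its cells have the form $(e,x_e)$.

**Lemma 6.** *There is an $x\in[N]^E$ with the following properties.*

*(i) No nonempty critical support of $\bot$ is visible.*

*(ii) In Case A, visible critical supports have size less than $2k$ for literals, and less than $kh/20$ for state objects.*

*(iii) In Case B, take any transition $(p,u,q)$, and at most one visible critical support for each of $p^+$, $u$ and $q^-$. The union of these supports has fewer than $3k$ cells.*

*Proof.* Choose $x$ uniformly. A set of $j$ cells is visible with probability at most $N^{-j}$. We apply Lemma 5 and sum geometric series. Recall that $K$ is polylogarithmic in $N$.

Property (i) fails with probability at most $2K/N$. With $d=\lceil kh/20\rceil$, property (ii) fails with probability at most

$$2L(K/N)^{2k}+8s(K/N)^d .$$

The first term tends to 0 by (1). The second does so because $s\le N^{d/2}$.

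For (iii), a union of size $j$ consists of supports of size at most $j$. For each transition there are at most $(2K^j)^3$ ways to choose them. The failure probability is therefore at most

$$s\sum_{j\ge3k}8(K^3/N)^j\le16s(K^3/N)^{3k},$$

which tends to 0 by (1). ∎

Fix such an $x$ and extend $w(x)$ to a solution of the reformulation. In each automaton, fix an accepting path for this solution. We call the literals of the solution, and these paths, *selected*.

### 5.4 Keeping the solution alive

Write $(A,F)$ for the record $(A,F,x|_F)$. It is a *certificate* for $o$ at time $t$ if it protects $o$ at that time, its support is critical for $o$, and $\partial A\subseteq F$. We call the set $A$, or the record, *light* if $\lambda(A)<N/3$.

We use two operations.

*Reduction.* Suppose that $(A,F)$ protects $o$ at time $t$. Take a minimal $F'\subseteq F$ for which $(A,F')$ does so. By Lemma 2, $(A_{F'},F')$ is a certificate. Its weight is at most $\lambda(A)$.

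*Union.* Suppose that records $(A_i,F_i)$ protect the premises of one of the rules R1–R3. Any input that satisfies $(\bigcup A_i,\bigcup F_i)$ satisfies each $(A_i,F_i)$. So the union protects the conclusion, provided that it is a record, that is, $\bigcup A_i\ne V$ and $|\bigcup F_i|\le kh$. If the $(A_i,F_i)$ are certificates, then also $\partial(\bigcup A_i)\subseteq\bigcup F_i$.

**Lemma 7.** *If the premises of R1, R2 or R3 have light certificates, then so does the conclusion.*

*Proof.* We treat the two cases separately.

*Case A.* A certificate for a literal has fewer than $2k$ edges, by Lemma 6(ii). If it is light, its weight is at most $k^2$, by Lemma 1(i).

For R1 and R2, the union of the two certificates therefore has weight less than $N/3+k^2$. It has fewer than $kh/20+2k\le kh/16$ edges, and these include its boundary. By Lemma 1(ii) it is light. Reduction gives a light certificate.

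For R3, the union has weight less than $2N/3+k^2<N-1-k^2$, and it has fewer than $kh$ edges. It is thus a record that protects $u$ at time $t+1$. Reduce it. The result is a certificate for a literal, so it has fewer than $2k$ edges. By Lemma 1(i) its weight is at most $k^2$, so it is light.

*Case B.* Let $F$ be the union of the edge sets of the certificates. By Lemma 6(iii), $|F|<3k$. We claim that if $A$ and $A'$ are light and have their boundaries in $F$, then $A\cup A'$ is light.

Consider $A$, $A'$ and their symmetric difference $A\triangle A'$. Each edge lies in exactly zero or two of their boundaries. The three boundary sizes thus sum to less than $6k$, so one of them is less than $2k$. The corresponding set has weight less than $2N/3$, and hence at most $k^2$ by Lemma 1(i).

Any two of the three sets cover $A\cup A'$. It follows that $\lambda(A\cup A')<N/3+k^2$. The boundary of $A\cup A'$ lies in $F$, and $3k\le kh/16$. Lemma 1(ii) now proves the claim.

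Apply the claim once for R1 or R2, and twice for R3. The union is a light record, and reduction gives a light certificate. ∎

*Proof of Theorem 2.* We show by induction on $t$ that every selected literal has a light certificate at time $t$.

At time 0, an auxiliary literal is protected by $(\emptyset,\emptyset)$. By Lemma 3(ii), a selected literal of an $X_i$ is protected either by $(\emptyset,\emptyset)$ or by $(\{v\},\partial\{v\})$ for some vertex $v$. Reduction gives light certificates.

Assume the statement at time $t$. For an initial state $q$, the record $(\emptyset,\emptyset)$ is a certificate for $q^+$. For an accepting state $q$, it is a certificate for $q^-$. Apply Lemma 7 forwards along each selected path with R1, and backwards with R2. This gives light certificates at time $t$ for $q^+$ and $q^-$, for every state $q$ on a selected path.

Check $t+1$ examines a single literal $u$, so all other literals keep their certificates. If $u$ is selected, the selected path has a transition labelled $u$ at the examined position. Lemma 7 for R3 gives $u$ a light certificate at time $t+1$. This completes the induction.

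The selected literal of $X^*$ thus has a certificate at time $T$. By Lemma 4(i), this literal is dead for every $y\in Y$. So no input in $Y$ satisfies the certificate, which therefore also protects $\bot$. Reduce it to a certificate for $\bot$. By Lemma 6(i) the result has empty support. By Lemma 2, a record with empty support is satisfied by every input. Hence $Y$ is empty, contradicting Lemma 4. This rules out Cases A and B. ∎

### 5.5 Consequences

Theorem 2(a), together with Theorem 1 applied to a Chomsky normal form of $G_0$, gives the trade-off.

**Corollary 1.** *There are absolute constants $c,C>0$ such that the following holds for each $0<\varepsilon<1$ and all sufficiently large $n$. The least size of a reformulation of GRAMMAR$([X_1,\dots,X_n],G_0)$ with at most $n^{2-\varepsilon}$ auxiliary values lies between $n^{c\varepsilon\log n}$ and $n^{C\varepsilon\log n}$. The same bounds hold if it must enforce domain consistency.*

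A *CNF decomposition* has a Boolean $b_{i,a}$ for each literal $X_i=a$, and may have other variables. Every solution of the constraint must extend to a model. Whenever the domains contain no solution, setting $b_{i,a}$ to false for all $a\notin D_i$ must lead to a conflict by unit propagation.

**Corollary 2.** *CNF decompositions of GRAMMAR$([X_1,\dots,X_n],G_0)$ have total clause length at least $n^{3-o(1)}$. Those of polynomial length have at least $n^{2-o(1)}$ variables.*

*Proof.* Write each clause as in Example 2, and add the binary constraints $X_i=a\Leftrightarrow b_{i,a}$. This gives a reformulation whose size is linear in $n$ and the total clause length. It has two auxiliary values for each Boolean. Apply Theorem 2 for every $\varepsilon$. ∎

## 6 Other related work

Quimper and Walsh [17] gave the cubic CNF decomposition of GRAMMAR, and the case $\ell=n$ of Theorem 1 is essentially their construction. Kučera and Savický [11] obtained propagation complete encodings for the more general class of smooth DNNFs. Bessiere, Katsirelos, Narodytska and Walsh [3] proved that polynomial CNF decompositions correspond to polynomial monotone circuits. Since GRAMMAR has such circuits, this correspondence does not settle either of our questions. We know of no published bounds matching either part of Theorem 2.

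Lee [12] and Abboud, Backurs and Vassilevska Williams [1] gave conditional time lower bounds for parsing, based on matrix multiplication and on clique detection. Katsirelos, Maneth, Narodytska and Walsh [9] showed that detecting disentailment is as hard as general parsing even for deterministic grammars. Our bounds need no hypothesis, but they concern reformulations and not arbitrary algorithms. Listing all tuples of values in the string, as Lemma 3 does, is also a feature of [1]. Choosing among bracket blocks goes back to Greibach [6].

Closest to our proof is work on monotone complexity. Hrubeš and Yehudayoff [7] used the isoperimetry of binary trees to separate monotone arithmetic circuits from monotone arithmetic branching programs. Selecting bits by pointers comes from Raz and McKenzie [18], and Göös and Pitassi [5] derived monotone lower bounds from Tseitin equations. Lemmas 4 and 5 draw on [4] and [19]. Lovett, Meka, Mertz, Pitassi and Zhang [14] earlier used sunflowers in lifting arguments of this kind.

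Two further ingredients let us handle auxiliary variables. One is the graph of Section 4.1, which has both cut properties of Lemma 1 and still fits into a string of length $N^{k+O(1)}$. The other is the count of critical records over a whole run, which charges an auxiliary value only once however often propagation returns to it.

## 7 Conclusions

We have determined the worst-case cost of reformulating a GRAMMAR constraint into REGULAR constraints whose filtering detects disentailment. With $O(n^2)$ auxiliary Booleans, cubic size is achievable, and more variables do not lower the exponent. With $n^{2-\varepsilon}$ auxiliary values, for fixed $0<\varepsilon<1$, the least size is $n^{\Theta(\varepsilon\log n)}$. Reformulations that do better, such as the one for palindromes, must exploit a property of the particular grammar or of the domains that arise. It remains open which grammars have polynomial reformulations with few auxiliary variables.
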